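\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite,mathtools,amssymb,amsthm,dsfont}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand\IND{\mathds{1}}
\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\PRT{\tilde{\mathds{P}}}
\newcommand\EXPT{\tilde{\mathds{E}}}
\newcommand\BLANK{\mathfrak{E}}
\newcommand\CONV{\mathsf{P}}
\newcommand\JK{J^{\mathrm K}}
\newcommand\JB{J^{\mathrm B}}
\newcommand\JS{J^{\mathrm S}}

\begin{document}

\title{Kalman-like estimation is not optimal over a Gilbert-Elliott channel
without state feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study remote estimation of a scalar autoregressive source over a bursty
packet-drop channel. Threshold transmission and Kalman-like estimation are known
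to be jointly optimal when the channel state is fed back after every slot. A
recent paper states that the Kalman-like estimator remains optimal when only
acknowledgments are fed back. We disprove this for the Gaussian random walk with
squared error, under both discounted and average cost. During a long outage the
transmitter retries periodically, and it can use the phase of the retries to
signal the sign of the error. We then show that, on every positively correlated
Gilbert-Elliott channel, the classical structure theorem fails as soon as state
feedback is delayed by two slots. Finally, we prove that the theorem holds for
every finite-state block-fading channel whose state is reported at the end of
each block, although the transmitter learns about the channel privately within
a block.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

In remote estimation, a sensor pays for each packet that it sends and a receiver
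tracks the sensor's observations without delay. Since the sensor chooses when to
send, the absence of a packet may be informative, and the two ends must be
designed together. The central result of the subject concerns scalar
autoregressive sources with symmetric unimodal noise. It says that the best
receiver simply extrapolates the last packet, and that the best transmitter
sends when the error of this \emph{Kalman-like} estimate is large.

For ideal channels this was proved in~\cite{LM11,NBTV13}, by the majorization
method of~\cite{HMY08}. It was extended to independent packet drops~\cite{LM09}
and to fading channels whose current state is known~\cite{Ren18}. Chakravorty
and Mahajan~\cite{CM17,CM20} proved it for Gilbert-Elliott and other Markov
channels whose state is reported to the transmitter after every slot.

Such reports require communication in every slot, which is what event-triggered
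transmission is meant to avoid. A more natural assumption is that the
transmitter learns about the channel only from acknowledgments of its own
packets. Dutta and Singh~\cite{DS23} studied this model with the estimator fixed
to be Kalman-like. Dutta, Singh and Bhatnagar~\cite[Theorems 4.1(1) and
5.1(1)]{DSB25} then stated that this estimator is globally optimal, for both
discounted and average cost.

We show that this statement is false, and that the one-slot delay
in~\cite{CM17} cannot be increased. Three effects combine to produce the
failure:
\begin{enumerate}
  \item[(E1)] After a loss it pays to wait. During a long outage, the best
    response to the Kalman-like estimator retries with an integer period.
  \item[(E2)] The phase of the retries can be changed at a one-time cost, which
    is small when two periods are almost equally good.
  \item[(E3)] If the phase depends on the sign of the error, then the
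    conditional mean of the error oscillates until the outage ends. This helps
    even a receiver that observes nothing during the outage.
\end{enumerate}

Conveying information through timing is an old idea~\cite{AV96}. Asymmetric
strategies are also known to help when the noise is bimodal~\cite{MH17}, or when
the receiver can tell a failed transmission from no
transmission~\cite{VM17,WM16}. Here the noise is Gaussian and failed
transmissions are invisible, so the asymmetry is caused by channel memory alone.

\subsection{The communication system}

\subsubsection{Source model}
Let $X_0=0$ and $X_t=aX_{t-1}+W_t$ for $t\ge1$, where $a\ne0$. The $W_t$ are
independent and have symmetric unimodal densities~$\mu_t$.

\subsubsection{Channel model}
The channel state $\{S_t\}$ takes finitely many values and is independent of the
source. A packet sent in slot~$t$ is delivered if $\Gamma_t=1$ and lost if
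$\Gamma_t=0$. Given the source and the states, the $\Gamma_t$ are independent
Bernoulli variables with means~$\theta(S_t)$.

For the \emph{Gilbert-Elliott channel}, $\Gamma_t=S_t\in\{0,1\}$ is a Markov
chain, and we write
\[
  p=\PR(S_{t+1}=1\mid S_t=0),\qquad q=\PR(S_{t+1}=0\mid S_t=1),\qquad
  \rho=1-p-q,\qquad \bar b=\frac{p}{p+q}.
\]
We assume $0<p,q<1$. States $0$ and $1$ are called \textsc{off} and \textsc{on}.

\subsubsection{The transmitter}
In slot $t$ the transmitter either sends $X_t$ at a price $\lambda_t\ge0$
($U_t=1$) or stays silent ($U_t=0$).

\subsubsection{The receiver}
The receiver observes $Y_t=X_t$ if $U_t\Gamma_t=1$, and a blank $Y_t=\BLANK$
otherwise. Its estimate $\hat X_t$ incurs distortion $d_t(X_t-\hat X_t)$. Each
$d_t\ge0$ is even and nondecreasing on $[0,\infty)$, and
$\EXP\, d_t(x+\sum_{k=s}^t a^{t-k}W_k)<\infty$ for all $x$ and $s\le t$.

\subsection{Information structure and problem formulation}

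The decision $U_t$ is a function of $X_{0:t}$ and the \emph{channel record}.
The record consists of the earlier decisions, the fate of each packet sent, and
the state reports received so far. With \emph{state feedback of delay $D$}, the
reports are $S_{1:t-D}$. The case $D=\infty$ means that there is no state
feedback.

A \emph{blind} receiver chooses $\hat X_t$ as a function of $Y_{1:t}$. A
\emph{state-aware} receiver may also use $S_{1:t}$. The model of~\cite{CM17} has
$D=1$ and a state-aware receiver. That of~\cite{DSB25} has $D=\infty$ and a
blind receiver.

The \emph{Kalman-like estimator} is $\hat X_t=Z_t$, where $Z_0=0$ and
\[
  Z_t=\begin{cases} aZ_{t-1}, & Y_t=\BLANK,\\ Y_t, & \text{otherwise.}\end{cases}
\]
Let $E_t=X_t-aZ_{t-1}$. A transmitter is \emph{symmetric} if it depends on the
source only through $|E_1|,\dots,|E_t|$.

With $C_t=\lambda_tU_t+d_t(X_t-\hat X_t)$, the finite-horizon, discounted and
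average costs are
\[
  J=\EXP\sum_{t=1}^T C_t,\qquad
  J_\beta=(1-\beta)\,\EXP\sum_{t\ge1}\beta^tC_t\quad(0<\beta<1),\qquad
  J_1=\limsup_{T\to\infty}\frac1T\,\EXP\sum_{t=1}^TC_t .
\]
Superscripts K, B and S denote the infimum of the cost over all transmitters
combined with, respectively, the Kalman-like estimator, any blind receiver, and
any state-aware receiver. Thus $\JS\le\JB\le\JK$.

\begin{problem}
  Determine the channels and the forms of state feedback for which
  $\JB=\JK$ or $\JS=\JK$.
\end{problem}

\section{Main results}

\subsection{Suboptimality of Kalman-like estimation without state feedback}

\begin{theorem}\label{thm:main}
  Let $a=1$, $W_t\sim\mathcal N(0,1)$, $d_t(e)=e^2$ and $\lambda_t=\lambda$.
  Consider a Gilbert-Elliott channel with $S_0=1$ and no state feedback.
  \begin{enumerate}
    \item \emph{Blind receiver:} There is $\lambda_0$ such that, for every
      $\lambda\ge\lambda_0$, there are $p_0,\gamma>0$ with
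      \[
        \JK_\beta-\JB_\beta\ge\gamma q
        \qquad\text{whenever}\quad
        p\le p_0,\quad p^2\le q\le \frac p{50},\quad 1-\frac p{50}\le\beta\le1 .
      \]
    \item \emph{State-aware receiver:} For every $\lambda>0$ there are
      $p_0,\gamma>0$ with
      \[
        \gamma\,\frac qp\le\JK_\beta-\JS_\beta\le\lambda
        \qquad\text{whenever}\quad
        p\le p_0,\quad p^2\le q\le p,\quad 1-p\le\beta\le1 .
      \]
    \item \emph{Symmetric transmitters:} A symmetric transmitter costs at least
      $\JK_\beta$ with any receiver. Hence no symmetric transmitter, and in
      particular no threshold rule in $|E_t|$, is optimal in parts 1 and~2.
  \end{enumerate}
\end{theorem}

The proof, given in Section~\ref{sec:main}, identifies the best response to the
Kalman-like estimator during long outages. It then reverses at most one decision
between successive deliveries and adds an alternating offset to the estimate.

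\begin{remark}
  The hypotheses of~\cite{DSB25} are symmetric unimodal noise of finite
  variance, $a^2(1-p)<1$, and $1-q\ge p$. They hold in part~1, which therefore
  disproves Theorems 4.1(1) and 5.1(1) of that paper. Results that concern only
  the best response to the Kalman-like estimator are not affected.
\end{remark}

\begin{remark}
  For $\beta<1$, the strict inequalities extend to any initial channel law,
  since the improvement can start at the first delivery. They also extend to all
  $a$ near~$1$, and so to stable and unstable sources. Indeed, write the
  transmitter as a function of the noise and the channel record, and keep the
  offsets in the proof fixed. Dominated convergence shows that the cost is then
  continuous at $a=1$, uniformly over transmitters.
\end{remark}

\begin{remark}
  The constant that our proof gives in part~1 is very small. In part~2 with
  $q=p$, the gap per slot stays bounded away from zero as $p\to0$. The upper
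  bound $\lambda$ also applies to systems with state feedback. So in this case
  signaling recovers a fixed fraction of whatever state feedback could save.
\end{remark}

\subsection{Necessity of one-slot state feedback}

Over a finite horizon, the failure does not require slow fading.

\begin{theorem}\label{thm:finite}\leavevmode
  \begin{enumerate}
    \item \emph{Delayed state feedback:} Consider a stationary Gilbert-Elliott
      channel with $\rho>0$ and $2\le D\le\infty$. Let $T=3$, $a=\rho^{-1/2}$,
      $d_t(e)=e^2$ and $\lambda_t=\lambda>0$. Let $W_1\sim\mathcal N(0,1)$ and
      $W_2,W_3\sim\mathcal N(0,\sigma^2)$. Then $\JB<\JK$ for all small
      $\sigma>0$.
    \item \emph{General channels:} Consider any channel without state feedback.
      Suppose that $\PR(\Gamma_1=0)>0$ and that, for some $1<i<j$,
      \begin{equation}\label{eq:backoff}
        0<b_i<b_j \quad\text{and}\quad
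        \PR(\Gamma_j=1\mid\Gamma_1=\Gamma_i=0)<b_j,
        \qquad\text{where } b_t=\PR(\Gamma_t=1\mid\Gamma_1=0).
      \end{equation}
      Then $\JB<\JK$ for some Gaussian source, weighted squared error, and
      prices~$\lambda_t$.
  \end{enumerate}
\end{theorem}

Condition~\eqref{eq:backoff} says that the channel recovers after a loss and
that a second loss is bad news. See Section~\ref{sec:finite} for the proof.

\subsection{Optimality of threshold-based strategies under block fading}

A channel is \emph{block fading} if $\{1,\dots,T\}$ is divided into fixed
intervals, called blocks, on each of which $S_t$ is constant. The joint law of
the block states is arbitrary.

\begin{theorem}\label{thm:block}
  Consider a block-fading channel in which the state of each block is reported
  to the transmitter after the block's last slot. For every finite-horizon
  instance:
  \begin{enumerate}
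    \item \emph{Optimal estimation:} $\JS=\JB=\JK$. The optimal cost is the same
      even if the receiver knows $S_{1:T}$ in advance.
    \item \emph{Optimal transmission:} It is optimal to send when $|E_t|$
      exceeds a threshold. The threshold depends only on $t$, the reported
      states, and the numbers of deliveries and losses in the current block.
  \end{enumerate}
\end{theorem}

Blocks of length one give~\cite[Theorem 2]{CM17}. A single block gives a channel
with an unknown loss rate, which the transmitter learns by experiments that the
receiver does not fully see. The proof is in Section~\ref{sec:block}. As
in~\cite{MH17}, we describe a receiver by its offsets from the Kalman-like
estimate. We remove the offsets by two-point rearrangement, a method
from~\cite{BT76} that was applied to exit times in~\cite{BS01}.

\begin{corollary}
  Consider a stationary Gilbert-Elliott channel and either type of receiver.
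  Without state feedback, the Kalman-like estimator is optimal for all
  finite-horizon instances if and only if $\rho=0$. If $\rho>0$ and the state is
  fed back with delay $D\ge1$, it is optimal for all such instances if and only
  if $D=1$.
\end{corollary}

\begin{proof}
  If $\rho\ne0$, then~\eqref{eq:backoff} holds with $(i,j)=(3,5)$. Here
  $b_5=\bar b(1-\rho^4)$, and the other two probabilities equal
  $\bar b(1-\rho^2)$. The case $\rho>0$, $D\ge2$ is
  Theorem~\ref{thm:finite}(1), and the case $D=1$ is Theorem~\ref{thm:block}. If
  $\rho=0$, past states are of no use to a transmitter facing the Kalman-like
  estimator. So the optimal cost for $D=1$ is attained without state feedback.
\end{proof}

\section{Proof of suboptimality for the Gaussian random walk}\label{sec:main}

Throughout this section,
\begin{equation}\label{eq:regime}
  p\le\tfrac14,\qquad p^2\le q\le p,\qquad 1-p\le\beta<1,
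\end{equation}
except that $\beta=1$ is treated at the end. Limits and $o(1)$ terms refer to
$p\to0$ with $\lambda$ fixed, and are uniform in $q$ and $\beta$. Costs are
written without the factor $1-\beta$ unless they are denoted by $J_\beta$. Let
$\CONV f(e)=\EXP f(e+W_1)$, acting on the first argument of~$f$.

\subsection{The best response to the Kalman-like estimator}

Fix the Kalman-like estimator. The transmitter faces a Markov decision problem
with state $(e,b)$, where $e=E_t$ and $b$ is the conditional probability that
$S_t=1$. The costs are nonnegative and there are two actions. Hence value
iteration converges to the value function $V$, which satisfies the optimality
equation, and a minimizing stationary rule is optimal~\cite[Ch.~9]{BS78}. The
equation is
\begin{align*}
  V(e,b)&=\min\bigl\{V^+(e,b),\ \lambda+bR+(1-b)V^+(e,0)\bigr\},\\
  V^+(e,b)&=e^2+\beta\,\CONV V(e,p+\rho b),\qquad R=V^+(0,1).
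\end{align*}
Thus $\JK_\beta=(1-\beta)R$. Comparison with never sending shows that $V$ has at
most quadratic growth. Define
\[
  H(e,b)=V^+(e,b)-(1-b)V^+(e,0)-bR,\qquad h=\min\{H,\lambda\},\qquad
  \chi=1+\frac{\beta q}{1-\beta(1-p)}\in\Bigl[1,1+\frac qp\Bigr].
\]
The \emph{reference rule} sends if and only if $H>\lambda$. It is a best
response, and taking the other action once costs an extra $|H-\lambda|$.

\begin{lemma}\label{lem:H}
  The function $H$ is even in $e$ and nonnegative, and
  \begin{equation}\label{eq:H}
    H(e,b)=b\,\phi(e)+\beta\,\CONV h(e,p+\rho b)-\beta(1-b)\,\CONV h(e,p),
    \qquad\text{where } |\phi(e)-\chi e^2|\le2\lambda .
  \end{equation}
  In particular, the reference rule sends whenever $be^2>4\lambda$.
\end{lemma}

\begin{proof}
  Value iteration shows that $V^+$ is concave in $b$, even in $e$, and
  nondecreasing in $|e|$. Therefore
  $H(e,b)\ge b\,[V^+(e,1)-V^+(0,1)]\ge0$, and so $0\le h\le\lambda$.

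  Put $F(e)=V^+(e,0)-R$. Then $V=R+(1-b)F+h$, which gives
  \begin{equation}\label{eq:Vplus}
    V^+(e,b)-R=e^2-(1-\beta)R+\beta(1-p-\rho b)\,\CONV F(e)
      +\beta\,\CONV h(e,p+\rho b).
  \end{equation}
  Subtract $1-b$ times the same identity at $b=0$. Since
  $1-p-\rho b=(1-b)(1-p)+bq$, we obtain the identity in~\eqref{eq:H} with
  $\phi(e)=e^2-(1-\beta)R+\beta q\,\CONV F(e)$.

  Iterating~\eqref{eq:Vplus} at $b=0$ gives
  \[
    F(e)=\sum_{k\ge0}\beta^k(1-p)^k
      \bigl[e^2+k-(1-\beta)R+\beta\,\CONV^{k+1}h(e,p)\bigr].
  \]
  So $\phi(e)-\chi e^2$ is a constant plus a function with values in
  $[0,\lambda q/p]\subseteq[0,\lambda]$. Also, $H(0,1)=0$ implies
  $\phi(0)\in[-\lambda,0]$. This proves the bound on $\phi$. The last claim
  follows from $H\ge be^2-3\lambda$.
\end{proof}

\subsection{Periodicity of the retransmissions}

If the last packet was lost $m$ slots ago, the belief is
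$b_m=p(1+\rho+\dots+\rho^{m-1})$. We have $b_{m+1}=p+\rho b_m$ and
\begin{equation}\label{eq:bm}
  pm(1-2pm)\le b_m\le pm,\qquad b_m\ge\tfrac12(1-e^{-pm}).
\end{equation}
We measure the error by $y=|e|\sqrt{\chi p/\lambda}$. For $y>0$ and integers
$k\ge1$, define
\[
  g(y)=\min_{k\ge1}\Bigl[\frac1k+\frac{k-1}2\,y^2\Bigr],\qquad
  \delta_k(y)=1+\frac{k(k-1)}2\,y^2-k\,g(y)\ge0 .
\]
As in lot sizing, $g$ is the least cost per slot of a periodic schedule and
$\delta_k$ is the excess cost of one interval of length $k$.

Let $y_0=\infty$ and $y_m=\sqrt{2/(m(m+1))}$, and call $(y_m,y_{m-1})$ the
\emph{$m$th band}. The sequence $\delta_k(y)$ is strictly convex in $k$. When
$y$ is in the $m$th band, it vanishes only at $k=m$.

\begin{lemma}\label{lem:period}
  For each $m\ge1$, uniformly for $y$ in compact subsets of $(0,\infty)$,
  \begin{equation}\label{eq:limit}
    \frac{H(e,b_m)}{\lambda}=1+\min_{k>m}\delta_k(y)-\delta_m(y)+o(1).
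  \end{equation}
  Consequently, if $y$ is in a fixed compact subset of the $m$th band and $p$ is
  small, the reference rule sends at belief $b_j$ if and only if $j\ge m$.
  Sending at $b_{m-1}$ costs an extra $\lambda\delta_{m-1}(y)+o(1)$, and staying
  silent at $b_m$ costs an extra $\lambda\delta_{m+1}(y)+o(1)$.
\end{lemma}

\begin{proof}
  Take any sequence of parameters satisfying~\eqref{eq:regime} with $p\to0$, and
  errors $e$ with $|e|\sqrt{\chi p/\lambda}\to y>0$. It suffices to
  prove~\eqref{eq:limit} along a subsequence.

  By Lemma~\ref{lem:H}, $b_m\phi(e+x)/\lambda\to my^2$ locally uniformly in $x$.
  The other terms in~\eqref{eq:H} are uniformly bounded and uniformly Lipschitz.
  By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that
  $H(e+x,b_m)/\lambda\to H_m(x)$ locally uniformly for every $m$. With
  $h_m=\min\{H_m,1\}\in[0,1]$, the limits satisfy
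  \begin{equation}\label{eq:system}
    H_m=my^2+\CONV h_{m+1}-\CONV h_1 .
  \end{equation}
  Let $\bar H_m=1+\min_{k>m}\delta_k-\delta_m$ and
  $\bar h_m=\min\{\bar H_m,1\}\in[0,1]$. These constants also
  solve~\eqref{eq:system}, because $\bar h_1=g$ and
  $\bar H_m-\bar h_{m+1}=\delta_{m+1}-\delta_m=my^2-g$.

  Put $z_m=h_m-\bar h_m$ and $\ell=-\CONV z_1$. Then $|z_m|\le1$, $z_m=0$ for
  $m\ge2/y^2$, and
  \begin{equation}\label{eq:diff}
    H_m-\bar H_m=\CONV z_{m+1}+\ell .
  \end{equation}
  We show that $\ell=0$. Let $M$ be the smallest index with $\delta_M=0$. Since
  $\bar h_M=1$, we have $z_M\le0$. For $m<M$ we have $\bar h_m=\bar H_m$, so
  $z_m\le\CONV z_{m+1}+\ell$. Chaining these inequalities and using
  $\CONV z_1=-\ell$ gives
  \[
    \psi\coloneqq\ell+\CONV\ell+\dots+\CONV^{M-1}\ell\ge0 .
  \]
  Next let $z=\min_m z_m$. By~\eqref{eq:diff} and $0=\CONV z_1+\ell$,
  \[
    z_m\ge\min\{\CONV z_{m+1}+\ell,\,0\}\ge\CONV z+\ell .
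  \]
  Hence $\ell\le z-\CONV z$, and telescoping gives
  $\sum_{k\ge0}\CONV^{kM}\psi\le2$.

  If the continuous function $\psi$ were positive somewhere, then
  $\CONV^{kM}\psi(0)$ would be at least a positive multiple of $k^{-1/2}$, and
  this series would diverge. So $\psi=0$. Applying $I-\CONV$ gives
  $\ell=\CONV^M\ell$. Then $\ell=\CONV^{kM}\ell$ has Lipschitz constant
  $O(k^{-1/2})$ for every $k$, so it is constant, and $\psi=0$ forces $\ell=0$.
  Downward induction in~\eqref{eq:diff} now gives $H_m=\bar H_m$, which
  proves~\eqref{eq:limit}.

  The remaining claims follow from~\eqref{eq:limit} for $j$ up to any fixed
  $j_0$. If $j_0$ is large enough, then $b_je^2\ge b_{j_0}e^2>4\lambda$ for all
  $j\ge j_0$, and Lemma~\ref{lem:H} applies.
\end{proof}

\subsection{The error during a long outage}

Let $\tau$ be the time of the first delivery, so that $E_t=X_t$ for $t\le\tau$.
Up to $\tau$, a transmitter is described by its \emph{schedule}: the slots in
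which it would send if all its packets were lost. The schedule is a causal
function of the path $X$, and $\tau$ is its first \textsc{on} slot.

Fix $L>0$ and put
\[
  t_0=\Bigl\lfloor\frac{\lambda}{2\chi p}\Bigr\rfloor,\qquad
  n=2\Bigl\lfloor\frac L{2p}\Bigr\rfloor,\qquad
  \xi_k=\sqrt{\frac{\chi p}{\lambda}}\,X_{t_0+k},\qquad
  \PRT=\PR(\,\cdot\mid\tau>t_0).
\]

\begin{lemma}\label{lem:outage}
  The following hold uniformly over schedules that obey the reference rule in
  all but at most one slot.
  \begin{enumerate}
    \item There are $\gamma_1,A_1>0$ such that, for small $p$,
      \[
        \PR(\tau>t_0)\ge\gamma_1q,\qquad \EXP\tau\le A_1,\qquad
        \PR(\tau>t)\le A_1e^{-\gamma_1pt}\quad\text{for all }t.
      \]
    \item Under $\PRT$, $\xi_0$ converges in law to $\mathcal N(0,1/2)$.
    \item Both $\max_{0\le k\le n}|\PRT(\tau>t_0+k\mid X)-e^{-pk}|$ and
      $\PRT(S_{t_0}=1\mid X)$ tend to zero in $\PRT$-probability.
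  \end{enumerate}
\end{lemma}

\begin{proof}
  Whatever the past, the probability that $X$ lies in a given bounded interval
  in all but one of the next $k$ slots decays exponentially in $k$. By
  Lemma~\ref{lem:H}, this has two consequences.

  First, the belief is at least $\bar b\ge1/2$ up to the first scheduled slot
  $\tau_1$. So $\tau_1$ has an exponential tail, uniformly in the parameters.

  Second, fix $\epsilon>0$. By~\eqref{eq:bm}, the belief is bounded below once
  $\epsilon/p$ slots have passed without a transmission. So, whatever the past,
  a given stretch of $\lceil3\epsilon/p\rceil$ slots misses the schedule with
  probability exponentially small in $1/p$. Since $t_0+n=O(1/p)$, the longest
  gap in the schedule that begins by time $t_0+n$ is $o(1/p)$ in probability.

  Let $w_t=\PR(\tau>t\mid X)$. For $t\ge\tau_1$,
  \[
    w_t=q(1+\rho+\dots+\rho^{\tau_1-1})\prod_i(1-b_{m_i}),
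  \]
  where the $m_i$ are the gaps between successive scheduled slots up to $t$.
  By~\eqref{eq:bm} and the bound on the gaps,
  \begin{equation}\label{eq:w}
    \max_{t_0\le t\le t_0+n}\bigl|w_t/q-\tau_1e^{-pt}\bigr|\to0
  \end{equation}
  in probability. For these $t$ we have
  $w_t/q\le\tau_1+q^{-1}\IND\{\tau_1>t_0\}$. Every moment of this bound is
  bounded, because $q\ge p^2$. So~\eqref{eq:w} also holds in $L^2$.

  Taking expectations gives the lower bound on $\PR(\tau>t_0)$. Moreover, the
  law of $X$ under $\PRT$ has density $\tau_1/\EXP\tau_1+o(1)$ in $L^2$ with
  respect to its original law. For fixed $k$, the event $\{\tau_1=k\}$ is
  independent of $X_{t_0}-X_k$, and $\sqrt p\,X_k\to0$. Together with the tail
  bound on $\tau_1$, this proves part~2.

  In part~3, the first conditional probability is $w_{t_0+k}/w_{t_0}$. When
  $\tau_1\le t_0$, the second is $b_j\le pj$, where $t_0-j$ is the last
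  scheduled slot up to $t_0$ and $b_0=0$. Both claims therefore hold in
  $\PR$-probability. They transfer to $\PRT$ because the density is bounded in
  $L^2$.

  Finally, let $k=\lceil1/p\rceil$. Given the past at time $t$, the channel is
  \textsc{on} throughout $[t+k,t+2k]$ with probability at least $b_k(1-q)^k$,
  which is bounded below. Independently, the schedule meets this interval with
  probability at least $1/2$. This gives the tail bound on $\tau$. It also shows
  that the expected time from a loss to a delivery is $O(1/p)$. The first packet
  is lost with probability at most $q\,\EXP\tau_1$, so $\EXP\tau$ is bounded.
\end{proof}

\subsection{A change of phase}

Let $K\subset(0,1)$ be a finite union of compact intervals, each inside a band
of even index, and let $\bar m$ be the largest of these indices. Choose
$\eta>0$ so that the closed $\eta$-neighborhood of each interval stays in its
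band. For $y$ in the $m$th band, $m$ even, let
$r(y)=\min\{\delta_{m-1}(y),\delta_{m+1}(y)\}$. Define
\[
  \varphi(y)=\frac2{\sqrt\pi}e^{-y^2},\qquad
  M_K=\int_Ky\,\varphi(y)\,dy,\qquad C_K=\int_Kr(y)\,\varphi(y)\,dy .
\]
By Lemma~\ref{lem:outage}, $\varphi$ is the density of the limiting law of
$|\xi_0|$.

Call slot $t_0+k$ \emph{in phase} if $(-1)^k\xi_0<0$. The \emph{modified
transmitter} follows the reference rule with at most one exception. Suppose that
$|\xi_0|\in K$ lies in the $m$th band, and that the first scheduled slot
$t'>t_0$ is not in phase. Let
\[
  t''=\begin{cases}
    t'+m-1, & \delta_{m-1}(|\xi_0|)\le\delta_{m+1}(|\xi_0|),\\
    t'+m, & \text{otherwise.}
  \end{cases}
\]
If no packet has been delivered before $t''$, and $|X_t-X_{t_0}|\le p^{-1/4}$
for $t_0\le t\le t''$, then the decision in slot $t''$ is reversed. Define
\[
  \Pi=\beta^{t_0}\PR(\tau>t_0),\qquad
  \Delta=\max_{0\le k\le n}|\xi_k-\xi_0|,\qquad
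  \varepsilon=\sqrt{\frac{8L}\lambda}+\frac{16L}{\lambda\eta^2}.
\]
By Lemma~\ref{lem:outage} and~\eqref{eq:regime}, $\Pi\ge\gamma_1e^{-\lambda}q$.

\begin{lemma}\label{lem:phase}
  For small $p$, the modified transmitter has the following properties.
  \begin{enumerate}
    \item With the Kalman-like estimator, its cost is at most
      $R+\Pi\lambda\,(C_K/2+o(1))$.
    \item There is an event $G$, determined by $X$, with
      $\EXPT[\Delta+2\IND_{G^c}]\le\varepsilon+o(1)$. On
      $G\cap\{|\xi_0|\in K\}$, every scheduled slot in $(t_0+2\bar m,t_0+n]$ is
      in phase. If $\bar m=2$, then on this event every slot in that range that
      is in phase is scheduled.
  \end{enumerate}
\end{lemma}

\begin{proof}
  When a reversal occurs, the scaled error changes by $o(1)$ between $t_0$ and
  $t''$. By Lemmas~\ref{lem:H} and~\ref{lem:period}, $t'\le t_0+m$, the belief
  at $t''$ is $b_{m-1}$ or $b_m$, and the reversal costs
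  $\lambda r(|\xi_0|)+o(1)$. The map $X\mapsto-X$ preserves $\PRT$ and the
  reference schedule, and it exchanges the two phases. So, given $|\xi_0|$, the
  slot $t'$ is out of phase with probability $1/2$. Part~1 now follows from
  Lemma~\ref{lem:outage}(2).

  Let $G$ be the event that $\Delta\le\eta$ and
  $|X_{t_0+k}-X_{t_0}|\le p^{-1/4}$ for $0\le k\le2\bar m$. On
  $G\cap\{|\xi_0|\in K\}$, all gaps between $t'$ and $t_0+n$ have the even
  length $m$, with one exception. If $t'$ is out of phase, the first gap has the
  odd length $m-1$ or $m+1$. This proves the claims about the phase.

  The increments after $t_0$ are independent of $\{\tau>t_0\}$, so Doob's
  inequality gives $\EXPT\Delta^2\le4\chi pn/\lambda\le8L/\lambda$. The bound in
  part~2 follows from the Cauchy--Schwarz and Chebyshev inequalities.
\end{proof}

For a blind receiver, the gain from signaling will be close to
$\Pi\lambda M_K^2/4$. The next lemma shows that this can exceed the cost of
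changing the phase.

\begin{lemma}\label{lem:K}
  The set $K$ can be chosen so that $M_K^2>2.1\,C_K$.
\end{lemma}

\begin{proof}
  The point $y_j$ separates bands $j$ and $j+1$. Let $o_j$ be the odd one of
  these two indices. In the even band we have
  $r(y)\le\delta_{o_j}(y)=\frac12o_j|y^2-y_j^2|$.

  For each $j\le j_1$, take the open interval of length $u/o_j$ adjacent to
  $y_j$ on the even side, and let $K'$ be the union of these intervals. As
  $u\to0$,
  \[
    M_{K'}=u\Sigma+O(u^2),\qquad C_{K'}\le\tfrac12u^2\Sigma+O(u^3),
    \qquad\text{where }\Sigma=\sum_{j\le j_1}\frac{y_j\varphi(y_j)}{o_j}.
  \]
  So it suffices to show that $\Sigma>1.05$ for large $j_1$. We can then take
  $u$ small and shrink the intervals slightly to make them compact.

  For odd $k\ge5$, convexity gives $y_{k-1}+y_k\ge2\sqrt2/k$. Also
  $y_j^2\le1/10$ for $j\ge4$. The sum of $k^{-2}$ over odd $k\ge5$ is
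  $\pi^2/8-10/9$. Therefore
  \begin{align*}
    \sum_{j\ge1}\frac{y_j\varphi(y_j)}{o_j}
    &\ge\frac2{\sqrt\pi}\Bigl[e^{-1}+\frac{e^{-1/3}}{3\sqrt3}
      +\frac{e^{-1/6}}{3\sqrt6}
      +2\sqrt2\,e^{-1/10}\Bigl(\frac{\pi^2}8-\frac{10}9\Bigr)\Bigr]\\
    &>1.128\,(0.367+0.137+0.115+0.313)>1.05. \qedhere
  \end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first change the strategies only up to the first delivery. We then repeat the
change after every delivery.

\subsubsection{The blind receiver}
Assume that $q\le p/50$ and $1-\beta\le p/50$, and take $K$ from
Lemma~\ref{lem:K}. In slot $t_0+k$, for $0\le k<n$, if no packet has yet
arrived, the receiver adds $u\sqrt{\lambda p}\,(-\beta)^{-k}$ to the Kalman-like
estimate. The constant $u>0$ is chosen below. With $N=\min\{\tau-t_0,n\}$, the
offsets change the cost by
\begin{equation}\label{eq:blind}
  \Pi\lambda\biggl[u^2p\,\EXPT\sum_{k=0}^{N-1}\beta^{-k}
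   -\frac{2u}{\sqrt\chi}\,\EXPT\sum_{k=0}^{N-1}(-1)^k\xi_k\biggr].
\end{equation}
By Lemma~\ref{lem:outage}(3),
\[
  p\,\EXPT\sum_{k=0}^{N-1}\beta^{-k}
  \le\int_0^Le^{-49s/50}\,ds+o(1)\le\frac{50}{49}+o(1).
\]
Under $\PRT$, $\{\xi_k\}$ is a martingale in the filtration of the source and
the channel, and $N$ is a bounded stopping time. Thus
$\EXPT[\xi_k\IND\{k<N\}]=\EXPT[\xi_N\IND\{k<N\}]$, and
\[
  \EXPT\sum_{k=0}^{N-1}(-1)^k\xi_k=\EXPT\bigl[\xi_N\IND\{N\text{ odd}\}\bigr].
\]
The event $\{|\xi_0|\notin K\}$ contributes zero to the right side, because
there the schedule is invariant under $X\mapsto-X$. On $\{|\xi_0|\in K\}$, we
use Lemma~\ref{lem:phase}(2), the evenness of $n$, and $|\xi_0|\le1$ to get
\[
  \xi_N\IND\{N\text{ odd}\}\ge\max\{\xi_0,0\}\,\IND\{N<n\}
    -\Delta-2\IND_{G^c}-2\IND\{N\le2\bar m\}.
\]
By Lemma~\ref{lem:outage}, it follows that
\[
  \EXPT\bigl[\xi_N\IND\{N\text{ odd}\}\bigr]\ge\kappa-o(1),
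  \qquad\text{where }\kappa=\tfrac12(1-e^{-L})M_K-\varepsilon .
\]
Since $\frac{49}{51}\cdot\frac{2.1}4>\frac12$, we can choose $L$, and then
$\lambda_0$, so that $\kappa>0$ and $\frac{49}{51}\kappa^2>C_K/2$ for all
$\lambda\ge\lambda_0$. Fix such a $\lambda$.

Now add the cost in Lemma~\ref{lem:phase}(1) to~\eqref{eq:blind}, use
$\chi\le51/50$, and take $u=\frac{49}{50}\sqrt{50/51}\,\kappa$. The total cost
is at most
\[
  R+\Pi\lambda\Bigl[\frac{C_K}2-\frac{49}{51}\kappa^2+o(1)\Bigr].
\]
For small $p$, the saving is at least a positive constant times $q$.

\subsubsection{The state-aware receiver}
Let $\lambda>0$ be arbitrary and take $K=[0.7,0.8]$, which lies in the second
band. Choose $L$ so small that $\varepsilon\le M_K/4$. Let
$\zeta=\min\{k\ge1:S_{t_0+k}=1\}$, and let $B$ be the event that $\zeta\le n$
and $\tau>t_0+\zeta$. On $B$, in slot $t_0+\zeta$ only, the receiver adds
$u\sqrt{\lambda/(\chi p)}\,(-\beta)^{-\zeta}$ to the Kalman-like estimate. Since
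$\beta^{-n}\le e^{2L}$, the resulting change in cost is at most
\begin{equation}\label{eq:aware}
  \frac{\Pi\lambda}{\chi p}
  \Bigl[u^2e^{2L}-2u\,\EXPT\bigl[(-1)^\zeta\xi_\zeta\IND_B\bigr]\Bigr].
\end{equation}
Again, $\{|\xi_0|\notin K\}$ contributes zero to the expectation. Given
$\tau>t_0$, we have $\tau>t_0+\zeta$ exactly when slot $t_0+\zeta$ is not
scheduled. So on $\{|\xi_0|\in K,\ \zeta\le n\}$, Lemma~\ref{lem:phase}(2) gives
\[
  (-1)^\zeta\xi_\zeta\IND_B\ge\max\{(-1)^\zeta\xi_0,0\}
    -\Delta-2\IND_{G^c}-2\IND\{\zeta\le4\}.
\]
By Lemma~\ref{lem:outage}(3), $S_{t_0}=0$ with $\PRT$-probability $1-o(1)$.
Given this event, $\zeta$ is geometric with parameter $p$ and independent of
$X$. Since $\Delta$ is bounded in $L^2$, we obtain
\[
  \EXPT\bigl[(-1)^\zeta\xi_\zeta\IND_B\bigr]
  \ge(1-e^{-L})\bigl(\tfrac12M_K-\varepsilon\bigr)-o(1)
  \ge\tfrac14(1-e^{-L})M_K-o(1).
\]
For a small fixed $u>0$, the bracket in~\eqref{eq:aware} is below a negative
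constant. The change of phase costs only $O(\Pi)$. So, for small $p$, the saving
is at least a positive constant times $q/p$.

\subsubsection{Repetition and average cost}
Let $s>0$ be the saving in either case, and let
$Q=\EXP\sum_{t\le\tau}\beta^tC_t$ under the modified strategies. Then
$Q+R\,\EXP\beta^\tau=R-s$. At each delivery the error is zero and the channel is
\textsc{on}, so the modified strategies can be restarted. Doing this forever
gives
\[
  J_\beta=\frac{(1-\beta)Q}{1-\EXP\beta^\tau}
   =\JK_\beta-\frac{(1-\beta)s}{1-\EXP\beta^\tau}
   \le\JK_\beta-\frac s{\EXP\tau}.
\]
Since $\EXP\tau\le A_1$, this proves both lower bounds for $\beta<1$, with
constants that do not depend on~$\beta$.

Now fix $p$ and $q$ and let $\beta\uparrow1$. By the renewal reward theorem, the
repeated strategy built for $\beta$ has average cost
$\EXP\sum_{t\le\tau}C_t/\EXP\tau$. Its offsets are bounded and $\tau$ has an
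exponential tail, both uniformly in $\beta$. So the difference between its
average cost and its $J_\beta$ tends to zero. On the other hand, nonnegative
costs satisfy the Abelian inequality $J_1\ge\limsup_{\beta\uparrow1}J_\beta$ for
every strategy. Hence $\JK_1\ge\limsup_{\beta\uparrow1}\JK_\beta$, and the lower
bounds hold at $\beta=1$.

\subsubsection{The upper bound and symmetric transmitters}
The receiver's observations up to time $t$ are a function of the channel states
and of the source up to the last \textsc{on} slot. The conditional mean of $X_t$
given all of these is the Kalman-like estimate under the rule that always sends.
That rule therefore minimizes the distortion, and it pays $\lambda$ per slot.
This gives the upper bound in part~2.

Finally, consider a symmetric transmitter. Reversing the sign of the noise since
the last delivery preserves its law and all decisions, and it reverses $E_t$. So
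the conditional mean of $X_t$ at either type of receiver is $Z_t$. This proves
part~3. \qed

\section{Proof of suboptimality over a finite horizon}\label{sec:finite}

Both parts of Theorem~\ref{thm:finite} use $W_1\sim\mathcal N(0,1)$ and
$W_t=\sigma N_t$ for $t\ge2$, with independent standard Gaussian $N_t$. Regard a
transmitter as a causal function of $W_1$, the $N_t$, and the channel record.
Suppose the receiver adds a fixed offset to the Kalman-like estimate in a given
slot when nothing has been delivered. Then the cost differs from its value at
$\sigma=0$ by $O(\sigma)$, uniformly over transmitters. At $\sigma=0$ the $N_t$
only randomize the transmitter, which does not lower $\JK$.

It therefore suffices to find a strict improvement of this form at $\sigma=0$.
In that case a delivery removes all later distortion. Put $x=W_1^2$. We evaluate
a transmitter by what it saves, given $W_1$, compared with never sending to the
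Kalman-like estimator.

\subsection{Proof of Theorem~\ref{thm:finite}, part 1}

The errors in the three slots have squares $x$, $a^2x$ and $a^4x$. Let
$v=(a^2+a^4)x$, and let $I$ be the nonempty interval of $x$ on which
$pa^4x<\lambda<pv$. Take $x\in I$.

Suppose it is known that $S_1=0$. Sending only in slot~2 saves
$s_0=pv-\lambda>0$. Sending only in slot~3 saves $p(1+\rho)a^4x-\lambda$, which
also equals $s_0$ because $\rho a^2=1$. Sending in slot~2 and retrying in slot~3
saves $s_0+(1-p)(pa^4x-\lambda)<s_0$.

Suppose instead that it is known that $S_1=1$ and nothing was sent. Then it is
best to send only in slot~2, which saves $s_1=(1-q)v-\lambda$. Indeed, slot~3
has a smaller success probability, and a retry does not pay.

Silence in slot~1 thus saves at most $\bar bs_1+(1-\bar b)s_0$, even if $S_1$ is
revealed before slot~2. Sending in slot~1 saves
$\bar b(x+v)-\lambda+(1-\bar b)s_0$. The advantage of sending is at least
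\[
  \bar b(x+qv+\lambda)-\lambda>\bar b\,(q\lambda/p+\lambda)-\lambda=0 .
\]

Hence the following transmitter is a best response to the Kalman-like estimator.
For $x\notin I$, it uses any best response that depends on $W_1$ only through
$x$. For $x\in I$, it sends in slot~1. After a loss, it retries in slot~2 if
$W_1<0$ and in slot~3 if $W_1>0$.

Let $B$ be the event that nothing is delivered in the first two slots. Then
\[
  c\coloneqq\EXP[X_2\IND_B]
   =a(1-\bar b)\,p\,\EXP\bigl[W_1\IND\{W_1>0,\ W_1^2\in I\}\bigr]>0 .
\]
Using $\hat X_2=c$ instead of $0$ on $B$ lowers the cost by
$2c^2-c^2\PR(B)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}, part 2}

Let $b'=\PR(\Gamma_j=1\mid\Gamma_1=\Gamma_i=0)$, and let $I$ be a bounded open
interval of $x$ on which $b'x<1<b_jx$. Take $T=j$ and $a=1$. Set
$d_i(e)=(b_j/b_i-1)e^2$ and $d_j(e)=e^2$, and let all other distortions be zero.
Set $\lambda_1=0$ and $\lambda_i=\lambda_j=1$, and let all other prices exceed
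$(b_j/b_i)\sup I$.

For $x\in I$, it is optimal to send in slot~1 and to use no slots other than
$1$, $i$ and $j$. After a loss in slot~1, sending only in slot $i$ and sending
only in slot $j$ both save $b_jx-1>0$. Sending in both changes this saving by
$(1-b_i)(b'x-1)<0$.

Break the tie by the sign of $W_1$, as in part~1. If $B$ is the event that
nothing is delivered by slot~$i$, then $\EXP[X_i\IND_B]\ne0$. Using this number
as the estimate on $B$ strictly lowers the cost. \qed

\section{Proof of optimality under block fading}\label{sec:block}

Replacing $X_t$ by $a^{-t}X_t$ preserves the assumptions on the noise and the
distortion, so we take $a=1$. We allow the receiver to know $S=S_{1:T}$ in
advance.

\subsection{Reduction to the time between two deliveries}

Suppose that a packet is delivered in slot $s$, or that $s=0$. Let $R_s$ be the
least expected cost of the later slots with the Kalman-like estimator. It
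depends on the past only through the transmitter's posterior law of $S$. We show
by backward induction on $s$ that every pair of strategies has conditional
remaining cost at least $R_s$. This is trivial for $s=T$.

Condition on $X_{0:s}$ and on the channel record after slot $s$. Until the next
delivery, the estimate is $X_s+c_t(S)$ for a finite deterministic array $c$. By
the induction hypothesis, the cost after a delivery in slot $t>s$ is at least
$R_t$. Replace that cost by $R_t$, and let $\Phi(c)$ be the resulting minimum
over transmitters. Since $\Phi(0)=R_s$, we must show that $\Phi(c)\ge\Phi(0)$.

Consider a slot $t>s$ with no delivery since $s$. Let $\omega$ denote the
reported states, and let $n$ be the number of losses after $s$ in the current
block. Let $\EXP_\omega$ denote expectation over $S$ given $\omega$ and the
record after slot $s$. Write $\bar\theta=1-\theta(S_t)$.

The transmitter's posterior is obtained by weighting this law by
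$\bar\theta^{\,n}$, where $0^0=1$. Losses in completed blocks add no
information, because the states of those blocks have been reported. Let
$R_t(n,\omega)$ be the conditional mean of $R_t$ given a delivery in slot $t$,
and set it to zero if such a delivery is impossible.

Multiply the value at $X_t-X_s=x$ by $\EXP_\omega[\bar\theta^{\,n}]$. The
dynamic program for $\Phi(c)$ becomes $V_{T+1}=0$ and
\begin{align}
  V_t(x,n,\omega)&=\min_{u\in\{0,1\}}
     \bigl\{u\,\ell_t(n,\omega)+V_t^+(x,n+u,\omega)\bigr\},\label{eq:dp1}\\
  \ell_t(n,\omega)&=\lambda_t\EXP_\omega[\bar\theta^{\,n}]
     +\EXP_\omega[(1-\bar\theta)\bar\theta^{\,n}]\,R_t(n,\omega),\notag\\
  V_t^+(x,n,\omega)&=\EXP_\omega\bigl[\bar\theta^{\,n}d_t(x-c_t(S))\bigr]+
   \begin{cases}
     \EXP_\omega\bigl[\bar\theta^{\,n}(\mu_{t+1}\star V_{t+1})(x,0,S_{1:t})\bigr],
        &\text{if a block ends at $t$},\\
     (\mu_{t+1}\star V_{t+1})(x,n,\omega),&\text{otherwise}.
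   \end{cases}\label{eq:dp2}
\end{align}
Here $\star$ is convolution in $x$, and
$\Phi(c)=(\mu_{s+1}\star V_{s+1})(0,0,\omega)$.

\subsection{A two-point order and its properties}

Fix $m\ne0$ and write $x'=2m-x$. Let $\mathcal H$ be the closed half-line with
endpoint $m$ that contains $0$. For nonnegative functions of $(x,n)$, write
$\tilde f\preceq f$ if
\begin{equation}\label{eq:order}
  \tilde f(x,n)\le f(y,n)\qquad\text{and}\qquad
  \tilde f(x,n)+\tilde f(x',k)\le f(y,n)+f(y',k)
\end{equation}
for all $x\in\mathcal H$, $y\in\{x,x'\}$ and $n\le k$. This relation is
preserved by nonnegative linear combinations.

\begin{property}\label{prop:weight}
  If $\tilde f\preceq f$, neither function depends on $n$, and $w_n\ge0$ is
  nonincreasing, then $w_n\tilde f\preceq w_nf$.
\end{property}

\begin{proof}
  Write $w_n\tilde f(x)+w_k\tilde f(x')
  =(w_n-w_k)\tilde f(x)+w_k[\tilde f(x)+\tilde f(x')]$ and
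  apply~\eqref{eq:order} to each term.
\end{proof}

\begin{property}\label{prop:conv}
  If $\tilde f\preceq f$ and $\mu$ is symmetric and unimodal, then
  $\mu\star\tilde f\preceq\mu\star f$.
\end{property}

\begin{proof}
  For $x,z\in\mathcal H$, put $\alpha(z)=\mu(x-z)-\mu(x-z')$. This is
  nonnegative because $|x-z|\le|x-z'|$. We have
  \begin{align*}
    (\mu\star f)(x,n)&=\int_{\mathcal H}
      \bigl\{\alpha(z)f(z,n)+\mu(x-z')[f(z,n)+f(z',n)]\bigr\}\,dz,\\
    (\mu\star f)(x',n)&=\int_{\mathcal H}
      \bigl\{\alpha(z)f(z',n)+\mu(x-z')[f(z,n)+f(z',n)]\bigr\}\,dz .
  \end{align*}
  Apply~\eqref{eq:order} to the terms containing $\alpha$, and apply its second
  inequality with equal counts to the square brackets.
\end{proof}

\begin{property}\label{prop:min}
  For any $\ell(n)\ge0$, the map
  $f\mapsto\min_{u\in\{0,1\}}\{u\,\ell(n)+f(x,n+u)\}$ preserves $\preceq$.
\end{property}

\begin{proof}
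  The first inequality in~\eqref{eq:order} is immediate. For the second, let $u$
  and $v$ be minimizers for $f$ at $(y,n)$ and $(y',k)$. If $n<k$, then
  $n+u\le k+v$. If $n=k$, we obtain the same inequality by exchanging $y$ and
  $y'$ if necessary. For $\tilde f$, use action $u$ at $(x,n)$ and action $v$ at
  $(x',k)$. The terms containing $\ell$ are unchanged, and~\eqref{eq:order}
  applies to the rest.
\end{proof}

Property~\ref{prop:min} is where block fading matters. The transmitter's private
knowledge is a count of losses, and two such counts cannot cross without
meeting. On a Gilbert-Elliott channel, the times of the losses matter too.

\subsection{Proof of Theorem~\ref{thm:block}}

Let $\tilde c$ be obtained from $c$ by reflecting every entry that lies outside
$\mathcal H$. For each entry,
$d_t(\cdot-\tilde c_t(S))\preceq d_t(\cdot-c_t(S))$. Indeed, the two functions
take the same pair of values on $\{x,x'\}$, and the first takes the smaller
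value at $x\in\mathcal H$.

By Properties~\ref{prop:weight}--\ref{prop:min} and backward induction
in~\eqref{eq:dp1}--\eqref{eq:dp2}, the value functions for $\tilde c$ and $c$
satisfy $\tilde V_t\preceq V_t$ for every $\omega$. Since $0\in\mathcal H$, it
follows that $\Phi(\tilde c)\le\Phi(c)$.

Choose $m$ to be half of a nonzero entry of $c$. The reflection sends that entry
to zero and leaves zero entries unchanged. After finitely many such steps we
obtain $\Phi(0)\le\Phi(c)$. This completes the induction on $s$ and proves
part~1.

For part~2, set $c=0$ and suppress $\omega$. Let
$D_t(x,n)=V_t^+(x,n)-V_t^+(x,n+1)$. By~\eqref{eq:dp1},
\[
  V_t(x,n)-V_t(x,n+1)=\min\{D_t(x,n),\ell_t(n)\}
    +\max\{D_t(x,n+1)-\ell_t(n+1),0\}.
\]
Convolution with a symmetric unimodal density preserves the class of
nondecreasing functions of $|x|$. The identity above, \eqref{eq:dp2}, and
backward induction therefore show that $V_t$, $D_t$ and
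$V_t(\cdot,n)-V_t(\cdot,n+1)$ all belong to this class. It is optimal to send
when $D_t(x,n)>\ell_t(n)$, and this is a threshold rule in $|x|=|E_t|$.

Finally, the transmitter's problem depends on its record only through the
posterior law of $S$. That law is determined by the reported states and the
numbers of deliveries and losses in the current block. \qed

\section{Conclusion}

The optimality of Kalman-like estimation over a bursty channel depends on the
state feedback. It holds when the state is reported before it can change. On a
positively correlated Gilbert-Elliott channel, it fails with one extra slot of
delay. With acknowledgments alone, it fails even for the Gaussian random walk
with squared error.

We have not determined the optimal strategy without state feedback. The proof of
Theorem~\ref{thm:main} signals one bit, whereas a period of $m$ slots offers $m$
phases, so larger gains may be possible. It also remains open to characterize
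the channels, beyond the Gilbert-Elliott family, for which acknowledgments alone
preserve the classical structure.

\end{document}
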